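# CONJUGACY CORRESPONDENCES FOR QUASICONVEX INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Partial conjugacy of saddle functions is shown to preserve quasiconvexity in the sense of Morrey, and to commute with relaxation and periodic homogenization. The saddle functions are assumed finite and superlinear in each conjugated argument, and the differential constraint must express the concave argument in terms of the convex one. For $2\times2$ gradients the correspondence is an involution. After a multiple of the determinant is subtracted, it applies to every integrand with bounded second derivatives. A localized form applies to all finite quasiconvex functions of $2\times2$ matrices, and it proves that Székelyhidi's separating functions are quasiconvex. In every dimension, a Hamilton–Jacobi equation is shown to preserve the quasiconvexity of Lipschitz data if its Hamiltonian has at most quadratic growth and is quasiconvex for the orthogonal constraint. Among Hamiltonians of such growth, this condition is also necessary for $2\times2$ gradients.

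**Introduction.** McLinden [15] showed that Fenchel's conjugacy, Rockafellar's conjugacy for saddle functions, and the passage between saddle functions and convex functions are all cases of a single partial conjugacy. The duality theory which results is a theory for convex and convex-concave problems. For multiple integrals of vector-valued functions, however, the natural hypothesis is Morrey's quasiconvexity [17], and Fenchel's conjugate is of little use there because it sees only the convex envelope. Polyconvex integrands can be conjugated with respect to their minors [13], [6]. We know of no earlier conjugacy correspondence which preserves quasiconvexity itself.

The main purpose of this paper is to show that the conjugacy of *saddle* functions provides one. Two observations underlie it. The conformal part of a planar gradient is determined, apart from its mean, by the anticonformal part. And subtracting a large multiple of the determinant, which does not affect quasiconvexity, makes an integrand with bounded second derivatives convex in the anticonformal part and concave in the conformal part. We then give two extensions which need no saddle structure. One replaces the minimizing variable by a contraction, and the other replaces conjugacy by a Hamilton–Jacobi flow.

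Several ingredients have precedents. The interchange of infima in our first proof is the device behind Toland's duality [24] and the variational principles of Talbot and Willis [23]. For quadratic integrands, planar dualities go back to Keller [12]; see [16]. The bilinear functional which appears in the proof resembles those of the Bellman function method [19]. The "partial Legendre transformation" of [11] is a different operation, a change of the independent variables. Our maximum principle adapts an argument of Faraco and Székelyhidi [7]. The preservation of ordinary convexity by viscosity solutions is treated in [9] and [2].

The main application concerns the rank-one convex functions which Székelyhidi [22] attached to closed elliptic curves of $2\times2$ matrices. Guerra [10] proved that they are quasiconvex on symmetric matrices. For the circle of rotations one obtains the function of Burkholder and Šverák [21], whose quasiconvexity was proved in [1], settling Iwaniec's conjecture on the Beurling transform. We show that all these functions are conjugates of the determinant, and hence quasiconvex on the whole matrix space.

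**Results and discussion.** All vector spaces are Euclidean and finite-dimensional, and they may be zero-dimensional. Integrals are taken over $\mathbb T=R^n/\mathbb Z^n$. A *constraint* on a space $V$ assigns to each $k\in R^n\setminus\{0\}$ a subspace $E(k)\subset V$ which depends continuously on the line through $k$, and only on that line. A *field* is a trigonometric polynomial
$$v(s)=v_0+\sum_{k\ne0}\,(p_k\cos 2\pi k\cdot s+q_k\sin 2\pi k\cdot s).$$
It is *$E$-admissible* if $p_k,q_k\in E(k)$ for all $k\ne0$. A continuous function $W:V\to R$ is *$E$-quasiconvex* if
$$\int W(v)\ge W\Big(\int v\Big)$$
for all admissible $v$; compare [8].

The *gradient constraint* on $R^{m\times n}$ is $E(k)=R^m\otimes k$. It gives Morrey's notion, which we call simply quasiconvexity. The orthogonal constraint $E^\perp(k)=E(k)^\perp$ then describes the divergence-free fields.

For a continuous function $K$ on $\mathbb T\times V$, put
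$$Q_EK(a)=\inf\Big\{\int K(Ns,v(s))\,ds\ \Big|\ N=1,2,\dots,\ v\text{ admissible},\ \int v=a\Big\}.$$
The value $-\infty$ is allowed. For gradients this is the cell formula of nonconvex homogenization [18]. When $K$ does not depend on $s$ it is the usual formula for the relaxation [6], and $K$ is $E$-quasiconvex exactly when $Q_EK=K$.

Now let $V=X\times Y\times Z$. Let $E_0$ be a constraint on $Z$, and let $T(k):X\to Y$ be linear maps depending continuously on the line through $k$, and only on that line. We consider the two constraints
$$E(k)=\{(x,T(k)x,z)\mid x\in X,\ z\in E_0(k)\},$$
$$E^\sharp(k)=\{(-T(k)^*\eta,\eta,z)\mid \eta\in Y,\ z\in E_0(k)\}.$$
A finite continuous function $K(s,x,y,z)$ will be called *regular* if, whenever the other arguments are fixed, $K$ is convex and superlinear in $x$ and $-K$ is convex and superlinear in $y$. No convexity in $z$ is assumed, and no upper bound on growth. Define
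$$K^\sharp(s,\xi,\eta,z)=\inf_x\sup_y\,\{K(s,x,y,z)-\langle x,\xi\rangle-\langle y,\eta\rangle\}.\tag{1}$$
This is the negative of the partial conjugate of [15]. Our central result is the following.

**THEOREM 1.** *Let $K$ be regular.*

(i) *The function $K^\sharp$ is regular, with $\eta$ as its convex argument and $\xi$ as its concave argument, and*
$$K(s,x,y,z)=\inf_\eta\sup_\xi\,\{K^\sharp(s,\xi,\eta,z)+\langle x,\xi\rangle+\langle y,\eta\rangle\}.$$
*Thus $K\mapsto K^\sharp$ is a bijection between the two classes of regular functions.*

(ii) *Fix $\xi_0\in X$, $y_0\in Y$ and $c\in Z$. The infimum of*
$$\int\{K(s,x,y,z)-\langle x,\xi_0\rangle\}$$
*over $E$-admissible fields with $\int y=y_0$ and $\int z=c$ equals the infimum of*
$$\int\{K^\sharp(s,\xi,\eta,z)+\langle y_0,\eta\rangle\}$$
*over $E^\sharp$-admissible fields with $\int\xi=\xi_0$ and $\int z=c$.*

(iii) *One has $Q_{E^\sharp}(K^\sharp)=(Q_EK)^\sharp$, the right side being defined by* (1).

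(iv) *Suppose $K$ does not depend on $s$. Then $K$ is $E$-quasiconvex if and only if $K^\sharp$ is $E^\sharp$-quasiconvex. Moreover, for each $k$, the function $K$ is convex along $E(k)$ if and only if $K^\sharp$ is convex along $E^\sharp(k)$.*

The first example shows how the classical correspondences fit in. The others are not covered by them.

**EXAMPLE 1** (*The classical correspondences*). Let $T=0$, $Z=Z_1\times Z_2$ and $E_0(k)=Z_1\times\{0\}$. Then (iv) says that $K$ is convex in $(x,z_1)$ exactly when $K^\sharp$ is convex in $(\eta,z_1)$. The proof shows that the two extrema in (1) commute, so the same statement can be applied to $-K$. Together these give McLinden's correspondence for regular functions. Taking $Z=\{0\}$ gives Rockafellar's, and taking also $Y=\{0\}$ gives Fenchel's. For arbitrary $T$ and $K=g(x)-h(y)$, assertion (ii) is an instance of Toland's duality.

**EXAMPLE 2** (*Planar gradients*). Identify a $2\times2$ matrix $F$ with the pair $(x,y)\in\mathbb C^2$ for which $Fw=yw+x\bar w$. Then
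$$\det F=|y|^2-|x|^2,$$
and the gradient constraint reads $y=(\bar k/k)x$. The substitution $(\xi,\eta)=(-\bar y,\bar x)$ carries $E(k)$ onto $E^\sharp(k)$. It turns (1) into
$$K^\dagger(x,y)=\inf_a\sup_b\,\{K(a,b)+\operatorname{Re}(ay-bx)\},\tag{2}$$
and the inversion formula becomes $K^{\dagger\dagger}=K$. Hence *$K\mapsto K^\dagger$ is an involution of the regular integrands which preserves quasiconvexity and rank-one convexity, and which commutes with relaxation and homogenization.*

If $W$ has bounded second derivatives, then $W-\lambda\det$ is regular for large $\lambda$. Since the determinant is a null Lagrangian, each such $W$ has a conjugate integrand, quasiconvex exactly when $W$ is. For $m\times2$ gradients with $m>2$, one may conjugate any two rows and put the remaining rows into $Z$.

**EXAMPLE 3** (*Extremal convolution*). Let $K_1$ and $K_2$ be regular quasiconvex integrands on $R^{2\times2}$. Apply (iv) to $K_1(G)+K_2(F-G)$, with $F$ as the variable $z$, and set $\xi=\eta=0$. We find that McLinden's extremal convolution [14],
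$$(x,y)\mapsto\inf_a\sup_b\,\{K_1(a,b)+K_2(x-a,y-b)\},$$
is quasiconvex. Infimal convolution does not preserve quasiconvexity. Applied to $\det$ and $2|x|^2+2|y|^2$ it gives $\frac23|y|^2-2|x|^2$, which is not even rank-one convex.

**EXAMPLE 4** (*Other dimensions*). Consider pairs $(e,j)$ in $R^n$, where $e$ is a gradient and $j$ is divergence-free. Put $x=e-j$ and $y=e+j$. Then $T(k)=2k\otimes k/|k|^2-I$, and $E^\sharp$ is again $E$ after a change of sign. The null Lagrangian $e\cdot j$ takes the place of the determinant in Example 2.

For Hessians, let $X$ be the scalar matrices and $Y$ the symmetric matrices of trace zero. Then $E^\sharp$ describes the symmetric divergence-free fields.

We next remove the saddle hypothesis in the planar case. The minimizing variable in (2) is now allowed to depend on the maximizing one. Let $D\subset\mathbb C$ be a nonempty bounded open set. Let $\gamma:\mathbb C\to\mathbb C$ be a *contraction*, meaning a map with Lipschitz constant less than $1$. Let $\mathcal H$ be the set of contractions which agree with $\gamma$ outside $D$, and put
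$$W^\dagger_D(x,y)=\inf_{h\in\mathcal H}\ \max_{b\in\operatorname{cl}D}\ \{W(h(b),b)+\operatorname{Re}(h(b)y-bx)\}.\tag{3}$$

**THEOREM 2.** *If $W:R^{2\times2}\to R$ is quasiconvex, then $W^\dagger_D$ is Lipschitz and quasiconvex.*

This operation produces nontrivial quasiconvex functions even from $W=-\det$. In that case it can be computed explicitly.

**THEOREM 3.** *Let $D\subset\mathbb C$ be nonempty, bounded and open, and let $\gamma:\partial D\to\mathbb C$ have Lipschitz constant at most $1$. Put*
$$\Gamma=\{(\gamma(c),c)\mid c\in\partial D\},\qquad P(F)=\max_{A\in\Gamma}\,\{-\det(F-A)\}.$$
*Then the function*
$$M(x,y)=\begin{cases}\max\{P(x,y),0\}&\text{if }y\in D,\\ P(x,y)&\text{if }y\notin D\end{cases}$$
*is quasiconvex on $R^{2\times2}$.*

Note that $M$ is continuous, because $P\ge0$ when $y\in\partial D$. For a Jordan domain $D$, these are the separating functions of [22], but the theorem needs no connectedness or smoothness of $D$. When $D$ is the unit disc and $\gamma=0$, the function $L=M+\det$ is given by
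$$L(x,y)=\begin{cases}|y|^2-|x|^2&\text{if }|x|+|y|\le1,\\ 2|y|-1&\text{otherwise.}\end{cases}\tag{4}$$
This case is due to [1]. Its connection with the Beurling transform is explained in [4].

For $\gamma=0$ and general $D$, write $d=\operatorname{dist}(y,\partial D)$. The theorem shows that every gradient field with $\int y\in D$ satisfies
$$\int_{\{y\notin D\}}d^2+\int_{\{y\in D\}}\min\{|x|,d\}^2\le\int|x|^2 .$$

We turn to arbitrary constraints. For convex data, Hopf's formula solves the equation
$$\partial_tW=H(\nabla W),\qquad W(0,\cdot)=W_0,\tag{5}$$
by two conjugations. Thus (5) can be viewed as an infinitesimal form of conjugacy, and it makes sense without any splitting of $V$. For continuous $H$ and Lipschitz $W_0$, equation (5) has a unique Lipschitz viscosity solution [5]. We say that $H$ *propagates* $E$-quasiconvexity if $W(t,\cdot)$ is $E$-quasiconvex for all $t\ge0$ whenever $W_0$ is Lipschitz and $E$-quasiconvex.

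**THEOREM 4.** *Let $E$ be any constraint on $V$. Let $H$ be continuous, with $|H(\zeta)|\le C(1+|\zeta|^2)$. If $H$ is $E^\perp$-quasiconvex, then $H$ propagates $E$-quasiconvexity.*

For convex $H$ this is evident, since $W(t,\cdot)$ is then a supremum of translates of $W_0$ plus constants. The content lies in nonconvex Hamiltonians. Examples are $\pm\det$ for $2\times2$ gradients, and $(n-1)|\zeta|^2-(\operatorname{tr}\zeta)^2$ for $n\times n$ gradients. The last theorem gives a converse, and it shows that the plane is exceptional.

**THEOREM 5.** *Let $E$ be the gradient constraint on $R^{m\times n}$. Let $H$ be continuous, with $|H(\zeta)|\le C(1+|\zeta|^2)$.*

(i) *If $n=2$ and $m$ is even, then $H$ propagates quasiconvexity if and only if $H$ is $E^\perp$-quasiconvex.*

(ii) *If $n=2$ and $m\ge2$, then $H$ and $-H$ both propagate quasiconvexity if and only if $H$ is an affine function plus a linear combination of $2\times2$ minors.*

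(iii) *If $m,n\ge3$, then $H$ and $-H$ both propagate quasiconvexity if and only if $H$ is affine.*

In the plane, rotating the rows through a right angle turns divergence-free fields into gradients. So (i) says that, up to this rotation and the growth restriction, the quasiconvex functions are exactly the Hamiltonians which preserve quasiconvexity.

Two questions are not answered here. We do not have an analogue of (ii) and (iii) for $m=2<n$. Nor do we settle whether rank-one convexity implies quasiconvexity on $R^{2\times2}$. Example 2 shows only that the regular counterexamples, if there are any, are permuted by conjugacy.

**Proofs.** We use the basic facts about convex conjugates from [20]. In particular, a finite convex function is superlinear exactly when its conjugate is finite. We also use Fejér means on $\mathbb T$. They turn a bounded measurable function into fields with the same mean, with values in the closed convex hull of its range, and converging to it in $L^1$. They preserve the constraints on Fourier coefficients.

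Two elementary lemmas are needed for Theorem 1.

**LEMMA 1.** *Let $g(p,u)$ be finite and jointly continuous, and let it be convex and superlinear in $u$ for each $p$. Then its conjugate in $u$ has the same properties.*

**PROOF.** Only joint continuity needs an argument. Given $p_0$ and $\rho>0$, choose $r$ such that $g(p_0,u)>g(p_0,0)+\rho r$ for $|u|=r$. The same inequality holds for $p$ near $p_0$. By convexity, $g(p,u)>g(p,0)+\rho|u|$ for these $p$ and all $|u|\ge r$. At dual points of norm at most $\rho$, the supremum defining the conjugate can therefore be restricted to $|u|\le r$, and continuity follows. ∎

**LEMMA 2.** *Let $g$ be continuous on $\mathbb T\times U$, and suppose that $\mu(s)=\inf_ug(s,u)$ is finite and continuous. Then $\int\mu$ is the infimum of $\int g(s,u(s))\,ds$ over all fields $u$.*

**PROOF.** By compactness of $\mathbb T$, there is a measurable $u$ with finitely many values such that $g(s,u(s))<\mu(s)+\varepsilon$ for all $s$. Approximate $u$ by its Fejér means. ∎

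**PROOF OF THEOREM 1.** As in Theorem 5 of [15], the functions $K$ and $K^\sharp$ have a common parent. Suppressing $s$ and $z$ for the moment, put
$$f(x,\eta)=\sup_y\,\{K(x,y)-\langle y,\eta\rangle\}.$$
By Lemma 1, $f$ is finite, continuous in all its arguments, and superlinear in $\eta$. It is jointly convex in $(x,\eta)$. It is superlinear in $x$ because $f(x,\eta)\ge K(x,0)$. We have
$$K(x,y)=\inf_\eta\,\{f(x,\eta)+\langle y,\eta\rangle\},\qquad K^\sharp(\xi,\eta)=\inf_x\,\{f(x,\eta)-\langle x,\xi\rangle\}.\tag{6}$$

Lemma 1 now shows that $K^\sharp$ is finite and continuous, and that $-K^\sharp$ is convex and superlinear in $\xi$. Joint convexity of $f$ makes $K^\sharp$ convex in $\eta$. By (6),
$$\inf_\eta\,\{K^\sharp(\xi,\eta)+\langle y,\eta\rangle\}=\inf_x\,\{K(x,y)-\langle x,\xi\rangle\}.$$
The right side is finite, so $K^\sharp$ is superlinear in $\eta$. Conjugating this identity in $y$ shows that the extrema in (1) commute.

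Finally, $f(x,\eta)=\sup_\xi\{K^\sharp(\xi,\eta)+\langle x,\xi\rangle\}$, which gives the inversion formula. It can be written $K^{\sharp\sharp}(x,y)=K(-x,-y)$, and by symmetry the correspondence is onto. This proves (i).

For a field $x$, let $Tx$ be the field of mean zero obtained by applying $T(k)$ to the coefficients of frequency $k$. Define $T^*\eta$ in the same way, so that $\int\langle Tx,\eta\rangle=\int\langle x,T^*\eta\rangle$. The admissible fields for $E$ are the triples $(x,y_0+Tx,z)$, and those for $E^\sharp$ are the triples $(\xi_0-T^*\eta,\eta,z)$. Here $x$ and $\eta$ are arbitrary fields, $y_0$ and $\xi_0$ are constants, and $z$ is $E_0$-admissible. Put
$$J(N,x,\eta,z)=\int\{f(Ns,x,\eta,z)+\langle Tx,\eta\rangle\}\,ds .$$
By (6) and Lemma 2,
$$\int K(Ns,x,y_0+Tx,z)=\inf_\eta\Big\{J(N,x,\eta,z)+\int\langle y_0,\eta\rangle\Big\},\tag{7}$$
$$\int K^\sharp(Ns,\xi_0-T^*\eta,\eta,z)=\inf_x\Big\{J(N,x,\eta,z)-\int\langle x,\xi_0\rangle\Big\},\tag{8}$$
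where the infima are over all fields. Hence both infima in (ii) equal the infimum of
$$J(1,x,\eta,z)+\int\langle y_0,\eta\rangle-\int\langle x,\xi_0\rangle$$
over all $x$, all $\eta$, and all admissible $z$ of mean $c$. This proves (ii).

For (iii), let $\Phi(a,b,c)$ be the infimum of $J(N,x,\eta,z)$ over all $N$ and all fields with means $a,b,c$ respectively, $z$ being admissible. Constant fields show that $\Phi<+\infty$. From (7) and (8),
$$Q_EK(a,y_0,c)=\inf_b\,\{\Phi(a,b,c)+\langle y_0,b\rangle\},\tag{9}$$
$$Q_{E^\sharp}(K^\sharp)(\xi_0,b,c)=\inf_a\,\{\Phi(a,b,c)-\langle a,\xi_0\rangle\}.\tag{10}$$

We claim that $\Phi$ is convex in $b$. For $i=0,1$, take competitors $(N_i,x_i,\eta_i,z_i)$ with means $(a,b_i,c)$. The value of $J$ is unchanged if $s$ is replaced by $js$ in the fields and $N$ by $jN$, for a positive integer $j$. We may therefore assume $N_0=N_1=N$. For $0\le t\le1$, put $x_t=(1-t)x_0+tx_1$, and define $\eta_t$ and $z_t$ likewise. The quantity $J_t=J(N,x_t,\eta_t,z_t)$ is continuous in $t$.

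Let $\chi$ be a scalar field with values in $[0,1]$ and mean $\theta$. Define
$$x^j(s)=x_{\chi(s)}(js),\qquad \eta^j(s)=\eta_{\chi(s)}(js),\qquad z^j(s)=z_{\chi(s)}(js).$$
For large $j$ these fields have means $a$, $(1-\theta)b_0+\theta b_1$ and $c$.

Since $x_0$ and $x_1$ have the same mean, $x^j-a$ is a finite sum of waves with frequencies $jk+l$, where $k\ne0$. The vectors $k$ and $l$ and the amplitudes do not depend on $j$. As $T(jk+l)\to T(k)$, it follows that
$$(Tx^j)(s)-(Tx_{\chi(s)})(js)\to0\quad\text{uniformly.}$$
The field $z^j-c$ has the same form, with amplitudes in $E_0(k)$. Projecting them onto $E_0(jk+l)$ makes $z^j$ admissible, and the change tends to zero uniformly.

For continuous $G$ on $\mathbb T\times\mathbb T$, one has $\int G(s,js)\,ds\to\iint G$. Using the fields just constructed, with the integer $jN$, we obtain
$$\Phi(a,(1-\theta)b_0+\theta b_1,c)\le\int J_{\chi(s)}\,ds .$$
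Let $\chi$ run through the Fejér means of the indicator function of a set of measure $\theta$. The right side tends to $(1-\theta)J_0+\theta J_1$, and the claim follows.

Consequently $\Phi(a,\cdot,c)$ is either finite and convex or identically $-\infty$. In both cases (9) gives
$$\sup_{y_0}\,\{Q_EK(a,y_0,c)-\langle y_0,b\rangle\}=\Phi(a,b,c).$$
Substitution into (10) proves (iii).

If $K$ is $E$-quasiconvex, then $Q_EK=K$, and (iii) shows that $K^\sharp$ is $E^\sharp$-quasiconvex. The converse follows by applying this to $K^\sharp$, since $E^{\sharp\sharp}=E$ and the change of sign $(x,y,z)\mapsto(-x,-y,z)$ preserves $E$.

For the last assertion of (iv), fix $k$ and apply the first assertion with $n=1$ and the constant constraint $E(k)$. For such a constraint, quasiconvexity is just convexity along $E(k)$. ∎

For Theorem 2 we need a maximum principle. A map $\varphi\in W^{1,2}_{\rm loc}(\mathbb C,\mathbb C)$ is *quasiregular* if $|\varphi_{\bar w}|\le\kappa|\varphi_w|$ almost everywhere, for some $\kappa<1$. By Stoilow's factorization, such a map has a representative $p\circ\psi$, where $p$ is entire and $\psi$ is a quasiconformal homeomorphism of $\mathbb C$. This representative is differentiable almost everywhere. See [3, Chapters 3 and 5].

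In the planar case, the operator $T$ of the preceding proof extends to $L^2(\mathbb T,\mathbb C)$ and satisfies
$$\|Ta\|^2=\|a\|^2-\Big|\int a\Big|^2 .$$

**LEMMA 3.** *Let $s\mapsto h_s$ be a measurable map from $\mathbb T$ into a finite subset of $\mathcal H$. For each $\beta\in\mathbb C$, the system*
$$a(s)=h_s(b(s)),\qquad b=\beta+Ta\tag{11}$$
*has a unique solution in $L^2$. The map $\hat h(\beta)=\int a$ belongs to $\mathcal H$. If $\beta\in\operatorname{cl}D$, then $b(s)\in\operatorname{cl}D$ almost everywhere.*

**PROOF.** Let $\kappa<1$ be a common Lipschitz constant of the maps $h_s$. Then $a\mapsto h_s(\beta+Ta)$ is a contraction of $L^2$, which gives existence and uniqueness. Writing $\Delta$ for the difference of two solutions, we have
$$|\Delta\hat h|^2+\|T\Delta a\|^2=\|\Delta a\|^2\le\kappa^2\|\Delta b\|^2=\kappa^2|\Delta\beta|^2+\kappa^2\|T\Delta a\|^2 .$$
Hence $|\Delta\hat h|\le\kappa|\Delta\beta|$. If $\beta\notin D$, the solution is the constant pair $(\gamma(\beta),\beta)$. Thus $\hat h\in\mathcal H$, and the last assertion holds for $\beta\in\partial D$.

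Let $\beta\in D$. By the second equation in (11), there is a map
$$g(w)=\beta w+\hat h(\beta)\bar w+(\text{a periodic function})$$
in $W^{1,2}_{\rm loc}$ with $g_w=b$ and $g_{\bar w}=a$. For $c\notin D$, put
$$\varphi_c(w)=g(w)-cw-\gamma(c)\bar w .$$
Since $\gamma(c)=h_s(c)$, we have $|a-\gamma(c)|\le\kappa|b-c|$. So $\varphi_c$ is quasiregular, and in particular we may take $g$ continuous.

The linear part of $\varphi_c$ has positive determinant, because $\beta\ne c$ and $|\hat h(\beta)-\gamma(c)|\le\kappa|\beta-c|$. The remaining part is bounded. Thus $\varphi_c$ is proper and has degree one. In its factorization $p\circ\psi$, the function $p$ is then a polynomial of degree one. Therefore *$\varphi_c$ is injective for every $c\notin D$.*

Suppose the last assertion fails. Then $g$ is differentiable at some point $w_0$, with $g_w(w_0)=c_0\notin\operatorname{cl}D$ and $g_{\bar w}(w_0)=\gamma(c_0)$. For real $t\to0$,
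$$\frac{g(w_0+t)-g(w_0)}t\to c_0+\gamma(c_0).$$
The map $c\mapsto c+\gamma(c)$ is a homeomorphism of $\mathbb C$. So for small $t\neq0$ the quotient equals $c+\gamma(c)$ for some $c\notin D$. This means that $\varphi_c(w_0+t)=\varphi_c(w_0)$, a contradiction. ∎

**PROOF OF THEOREM 2.** The points $(h(b),b)$ with $h\in\mathcal H$ and $b\in\operatorname{cl}D$ lie in a fixed compact set. The expressions in braces in (3) are therefore uniformly bounded at the origin and uniformly Lipschitz in $(x,y)$. Hence $W_D^\dagger$ is finite and Lipschitz.

Let $(x,y)$ be a gradient field with mean $(x_0,y_0)$, and let $\varepsilon>0$. By the uniform Lipschitz property and compactness of $\mathbb T$, we can choose $h_s$ as in Lemma 3 so that
$$W(h_s(b),b)+\operatorname{Re}\big(h_s(b)y(s)-bx(s)\big)\le W^\dagger_D(x(s),y(s))+\varepsilon\tag{12}$$
for all $s$ and all $b\in\operatorname{cl}D$.

Fix $\beta\in\operatorname{cl}D$ and solve (11). By Lemma 3, we may substitute $b(s)$ in (12). The pair $(a,b)$ is a bounded gradient with mean $(\hat h(\beta),\beta)$. Quasiconvexity, applied to its Fejér means, gives
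$$\int W(a,b)\ge W(\hat h(\beta),\beta).$$
Also, $T$ acts on each frequency by multiplication by a complex number, so $\int a\,Tx=\int x\,Ta$. Therefore
$$\int(ay-bx)=\hat h(\beta)y_0-\beta x_0 .$$
Integrating (12), we obtain
$$W(\hat h(\beta),\beta)+\operatorname{Re}\big(\hat h(\beta)y_0-\beta x_0\big)\le\int W^\dagger_D(x,y)+\varepsilon .$$
Since $\hat h\in\mathcal H$, the maximum of the left side over $\beta\in\operatorname{cl}D$ is at least $W^\dagger_D(x_0,y_0)$. Let $\varepsilon\to0$. ∎

**PROOF OF THEOREM 3.** We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

Extend $\gamma$ to $\mathbb C$. If $\gamma$ is replaced by $\theta\gamma$ and $\theta\uparrow1$, the corresponding functions $M$ converge locally uniformly. So we may assume that $\gamma$ is a contraction. We claim that
$$M(x,y)=\inf_{h\in\mathcal H}\ \max_{b\in\operatorname{cl}D}\ \{|x-h(b)|^2-|y-b|^2\}.\tag{13}$$

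The points $b\in\partial D$ show that the right side is at least $P(x,y)$. If $y\in D$, the point $b=y$ shows that it is nonnegative. Thus it is at least $M(x,y)$.

For the reverse inequality, it suffices to find a map $h$ with Lipschitz constant at most $1$, equal to $\gamma$ outside $D$, such that
$$|x-h(b)|^2-|y-b|^2\le M(x,y)\qquad\text{for all }b\in\operatorname{cl}D.\tag{14}$$
Indeed, $\theta h+(1-\theta)\gamma$ then belongs to $\mathcal H$ for $0<\theta<1$, and we can let $\theta\uparrow1$.

Suppose first that $M(x,y)=r^2\ge0$. Define a map on a subset of $\mathbb C\times R$ by
$$(c,0)\mapsto\gamma(c)\quad(c\in\partial D),\qquad (y,r)\mapsto x .$$
Since $P(x,y)\le r^2$, this map is well defined and has Lipschitz constant at most $1$. Extend it to $\mathbb C\times R$. Let $h(b)$ be its value at $(b,0)$ for $b\in\operatorname{cl}D$, and let $h=\gamma$ elsewhere. Then (14) holds. The Lipschitz constant of $h$ is at most $1$, because every segment from $D$ to its complement meets $\partial D$.

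Suppose next that $M(x,y)=-r^2<0$. Then $y\notin D$ and $P(x,y)=-r^2$. Take $h=\gamma$. For $b\in\operatorname{cl}D$, the segment from $y$ to $b$ contains a point $c\in\partial D$, and
$$\big(|x-\gamma(b)|^2+r^2\big)^{1/2}\le\big(|x-\gamma(c)|^2+r^2\big)^{1/2}+|c-b|\le|y-c|+|c-b|=|y-b|.$$
This is (14), and (13) is proved.

Expanding the squares in (13), we obtain
$$M(x,y)=|x|^2-|y|^2+(-\det)^\dagger_D(-2\bar y,-2\bar x).$$
The map $(x,y)\mapsto(-2\bar y,-2\bar x)$ sends the gradient of $u$ to the gradient of $-2\bar u$. Since $-\det$ is a null Lagrangian, Theorem 2 shows that $M$ is quasiconvex. ∎

The last two proofs use two standard facts about (5); see [5].

(a) Suppose the Hamiltonians converge locally uniformly, and the data converge locally uniformly with a common Lipschitz bound. Then the solutions converge locally uniformly.

(b) Suppose $H$ is smooth and all derivatives of $W_0$ of positive order are bounded. Then for $\varepsilon>0$ the problem
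$$\partial_tW=\varepsilon\Delta W+H(\nabla W),\qquad W(0,\cdot)=W_0,\tag{15}$$
has a smooth solution whose derivatives of positive order are bounded on bounded time intervals. As $\varepsilon\to0$, these solutions converge locally uniformly to the solution of (5).

**PROOF OF THEOREM 4.** Mollification preserves the hypotheses on $H$ and $W_0$, and quasiconvexity passes to locally uniform limits. By (a) and (b), it is enough to treat the smooth solution of (15) on a bounded time interval.

Let $\mathcal E$ be the closure in $L^2(\mathbb T,V)$ of the $E$-admissible fields. Its orthogonal complement is the closure of the $E^\perp$-admissible fields of mean zero. Since $H$ has at most quadratic growth, its quasiconvexity gives
$$\int H(\zeta_0+\zeta)\ge H(\zeta_0)\qquad\text{for }\zeta_0\in V,\ \zeta\in\mathcal E^\perp.\tag{16}$$
For $v\in\mathcal E$, put
$$I(t,v)=\int W(t,v)-W\Big(t,\int v\Big),\qquad \mu(t)=\inf_{v\in\mathcal E}I(t,v).$$
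Then $\mu(0)=0$, and $\mu$ is Lipschitz because $\partial_tW$ is bounded. We shall show that $\mu$ is nondecreasing, which proves the theorem.

Fix $t>0$, and choose $v_j\in\mathcal E$ such that $\delta_j=I(t,v_j)-\mu(t)$ tends to $0$. Write
$$a_j=\int v_j,\qquad \sigma_j=\nabla W(t,v_j),\qquad \tau_j=\nabla W(t,a_j).$$
The functions $\sigma_j$ and the constants $\tau_j$ are uniformly bounded. By (15),
$$\partial_tI(t,v_j)=\varepsilon\Big[\int\Delta W(t,v_j)-\Delta W(t,a_j)\Big]+\Big[\int H(\sigma_j)-H(\tau_j)\Big].\tag{17}$$

The first bracket is the Laplacian at $e=0$ of the function $e\mapsto I(t,v_j+e)$ on $V$. This function is bounded below by $\mu(t)$, and its third derivatives are bounded uniformly in $j$. Second differences of step $r$ show that the bracket is at least $-C(\delta_jr^{-2}+r)$, for every $r>0$. Its lower limit is therefore nonnegative.

For the second bracket, the bound on $\nabla^2W$ gives
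$$-\delta_j\le I(t,v_j+u)-I(t,v_j)\le\int\langle\sigma_j-\tau_j,u\rangle+C\|u\|^2\qquad(u\in\mathcal E).$$
Let $\rho_j$ be the orthogonal projection of $\sigma_j-\tau_j$ onto $\mathcal E$. The choice $u=-\rho_j/(2C)$ yields $\|\rho_j\|^2\le4C\delta_j$. By (16),
$$\int H(\sigma_j-\rho_j)\ge H(\tau_j).$$
The $\sigma_j$ are uniformly bounded, and $H$ is continuous with at most quadratic growth. Hence for each $\alpha>0$ there is a constant $C_\alpha$ such that
$$|H(\sigma_j-\rho_j)-H(\sigma_j)|\le\alpha+C_\alpha|\rho_j|^2 .$$
So the second bracket in (17) also has nonnegative lower limit.

Finally, $\partial_t^2W$ is bounded, so for $0<r<t$ we have
$$\mu(t-r)\le I(t-r,v_j)\le I(t,v_j)-r\,\partial_tI(t,v_j)+Cr^2 .$$
Letting $j\to\infty$ gives $\mu(t-r)\le\mu(t)+Cr^2$. Thus $\mu'\ge0$ almost everywhere, and $\mu$ is nondecreasing. ∎

For Theorem 5 we test the flow on null Lagrangians. The space $R^{m\times n}$ carries its usual inner product.

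**LEMMA 4.** *Suppose that $H$ propagates quasiconvexity on $R^{m\times n}$. Let $q$ be a linear combination of $2\times2$ minors, and let $\sigma\in R^{m\times n}$. Then $F\mapsto H(\sigma+\nabla q(F))$ is quasiconvex.*

**PROOF.** The function $L$ in (4) is Lipschitz and quasiconvex, and it equals $\det$ near the origin. Applied to a fixed $2\times2$ submatrix, it gives a quasiconvex function on $R^{m\times n}$, as one sees by integrating first over two-dimensional coordinate tori. We may rescale $L$, interchange the two rows to change the sign of the minor, and take sums. Hence, for each $\rho$, there is a Lipschitz quasiconvex $W_0$ with
$$W_0(F)=\langle\sigma,F\rangle+q(F)\qquad\text{for }|F|<\rho .$$

Let $W$ solve (5), and fix $F$ with $|F|<\rho$. The functions
$$(t,G)\mapsto r^{-1}\big[W(rt,F+rG)-W_0(F)\big]$$
solve the same equation. As $r\downarrow0$, their data converge to the linear function $\langle\nabla W_0(F),G\rangle$. By (a), evaluated at $(t,G)=(1,0)$,
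$$r^{-1}\big[W(r,F)-W_0(F)\big]\to H(\sigma+\nabla q(F)).$$
These quotients are uniformly bounded.

Now take a gradient field with values in $\{|F|<\rho\}$. The quasiconvexity inequality holds for $W(r,\cdot)$, and it holds with equality for $W_0$. Subtract, divide by $r$, and let $r\downarrow0$. Since $\rho$ is arbitrary, the lemma follows. ∎

**PROOF OF THEOREM 5.** In each part, sufficiency follows from Theorem 4. For (ii), note that rotating the rows through a right angle leaves the $2\times2$ minors unchanged. So these minors satisfy the $E^\perp$-quasiconvexity inequality with equality.

For necessity in (i), group the rows into pairs, and let $q$ be the sum of the corresponding determinants. Then $\nabla q$ acts on each $2\times2$ block as the cofactor map. It is a linear isomorphism which carries $E(k)$ onto $E(k)^\perp$. By Lemma 4, $H$ is $E^\perp$-quasiconvex.

Now suppose that both $H$ and $-H$ propagate quasiconvexity. Let $B$ be a matrix of rank less than $\min\{m,n\}$. Choose unit vectors $a$ and $k$ with $B^{\mathsf T}a=0$ and $Bk=0$, and put
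$$q(F)=\sum_{i,j,p,l}a_ik_jB_{pl}\,(F_{ij}F_{pl}-F_{pj}F_{il}).$$
Direct differentiation gives $\nabla q(a\otimes k)=B$. Quasiconvex functions are convex along rank-one lines. So Lemma 4, applied to $H$ and to $-H$, shows that $t\mapsto H(\sigma+tB)$ is affine for every $\sigma$.

In particular, $H$ is affine along rank-one lines. It is therefore an affine function of the minors of its argument [6, Theorem 5.20]. For $n=2$ this proves (ii).

If $m,n\ge3$, the Hessian form of the polynomial $H$ vanishes, at each point, on every matrix of rank at most two. In particular it vanishes on each elementary matrix and on each sum of two elementary matrices. Hence it is zero, and $H$ is affine. ∎
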